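# On the Failure of Monte Carlo UCB Self-Play in Optimal Policy Feed-Forward Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo UCB (MC-UCB) estimates action values by sample averages and explores with a count-based bonus. Dong, Wang and Ross studied its convergence on Optimal Policy Feed-Forward (OPFF) MDPs, in which optimal play never repeats a state, and proposed extending the theory to two-player zero-sum games. We show that this extension is false. We construct a win–loss game with eight states, alternating moves and perfect information, in which optimal play ends within two moves. For every exploration constant, with positive probability, the value estimate at every state swings forever between an almost sure loss and an almost sure win. The failure occurs with first-visit and every-visit updates, also occurs with AlphaZero-style bonuses, and survives small perturbations of the game. A larger game raises the failure probability arbitrarily close to one. For every-visit updates, two moves is the exact threshold: when optimal play ends in one move, MC-UCB almost surely makes only $O(\log n)$ mistakes in $n$ episodes.

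## 1 Introduction

The convergence of tabular Q-learning carries over from MDPs to discounted zero-sum games, because the minimax backup is still a contraction (Littman and Szepesvári, 1996). Monte Carlo methods use no backups. They play a game to its end and credit the outcome to the moves that were made. Learning from self-play outcomes is also an ingredient of AlphaZero (Silver et al., 2018), so it matters when such learning is reliable.

Monte Carlo control can fail even with one player (Bertsekas and Tsitsiklis, 1996), and one response has been to restrict the environment. Wang et al. (2022) introduced the OPFF condition and proved convergence under it for Monte Carlo with Exploring Starts (MCES). Dong, Wang and Ross (2022) replaced exploring starts by UCB exploration and stated an almost sure convergence theorem for the same class. They named OPFF zero-sum games as a next step toward a theory of AlphaZero.

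Their argument uses the inequality $Q^\pi\le Q^*$: whatever happens later, a bad action cannot earn more in expectation than its optimal value. With an opponent this inequality is lost, since a bad move can profit from a bad reply. One might still expect the errors to disappear from the end of the game backwards. We show that they can instead travel around the state space forever.

Our main result, Theorem 1, is an explicit game in which this happens. The game has bounded returns and a unique optimal action in each state. Episodes start in a uniformly random state, and the algorithm starts from empty tables. One game serves for all exploration constants, and no exact ties are needed.

Our second result, Theorem 2, shows that the example is as shallow as possible for every-visit updates. If every optimal move ends the game, then self-play learns to play optimally, whatever cycles the other moves create.

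## 2 Preliminaries

A *game* has finitely many states and actions. Each state $s$ belongs to Max ($\sigma(s)=1$) or to Min ($\sigma(s)=-1$). An action leads at random to a state, to a win for the mover, or to a loss for the mover. The initial state is drawn from a fixed distribution. We assume that play ends almost surely under all policies, so episode lengths have a uniform geometric tail.

Let $Z\in\{-1,1\}$ be the payoff to Max. The return of a visit to $s$ is $\sigma(s)Z$, so values are taken from the mover's point of view. The optimal values are the unique solution (Shapley, 1953; Condon, 1992) of

$$V^*(s)=\max_a Q^*(s,a),$$

$$Q^*(s,a)=P(\text{win}\mid s,a)-P(\text{loss}\mid s,a)+\sum_{s'}P(s'\mid s,a)\,\sigma(s)\sigma(s')V^*(s').$$

An action is *optimal* if $Q^*(s,a)=V^*(s)$. The **depth** of a game is the largest number of moves that can occur, from any state, when only optimal actions are used. A game of finite depth is OPFF.

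### 2.1 Monte Carlo UCB Self-Play

Let $N(s,a)$ be the number of returns recorded for $(s,a)$, let $Q(s,a)$ be their average, and put $N(s)=\sum_aN(s,a)$. We allow any bonus

$$b(s,a)=\frac{f(N(s))}{(N(s,a)+\kappa)^q},\tag{1}$$

where $\kappa\ge0$, $f$ is nonnegative, nondecreasing and unbounded, and $f(N)=O(N^p)$ with $0<p<q\le1$. MC-UCB has $f(N)=\sqrt{C\log N}$, $q=1/2$ and $\kappa=0$. The AlphaZero-style bonus with a uniform prior has $f(N)=C\sqrt N$, $q=1$ and $\kappa=1$.

> **Algorithm 1 (self-play).** Start with no recorded returns, and repeat:
>
> 1. For each $s$, let $\pi(s)$ be an untried action if there is one, and otherwise a maximizer of $Q(s,a)+b(s,a)$. Break ties in a fixed order.
> 2. Draw an initial state and play one episode using $\pi$.
> 3. Record the return $\sigma(s)Z$ for each pair $(s,a)$ played, either once per episode (*first-visit*) or once per occurrence (*every-visit*).

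We also allow the two safeguards in Algorithm 2 of Dong, Wang and Ross. A *loop rule* may replace $\pi(s)$ by the greedy action $\arg\max_aQ(s,a)$ when $s$ is revisited, according to any fixed rule depending on the current episode. A *time limit* $M\le\infty$ stops an unfinished episode after $M$ moves and scores it $Z=0$.

A subscript $n$ refers to the tables after $n$ episodes. We write $V_n(s)$ for the average of all returns recorded at $s$, and $Z_n$ for the payoff of episode $n$.

## 3 Related Work

The closest counterexamples concern one player with exploring starts. Oliviers and Vinnicombe (2026) exhibit suboptimal behavior of sample-average MCES by making the start distribution depend on the current estimates. Their first-visit example has a pattern of bad actions moving around a ring, as ours does. They analyze its noise-free dynamics and simulate the sampled process. Chen (2026) proves positive-probability non-convergence of optimistic policy iteration with nonuniform sampling and a scalar step size. Like Chen, we find a stable deterministic cycle and then use a martingale bound to keep the random process near it. In our setting the start distribution is uniform, and the algorithm itself chooses which actions are sampled.

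In games, policy iteration with exact evaluation can cycle when both players improve naively (van der Wal, 1978; Condon, 1993). With simultaneous moves, tree search can miss the equilibrium under UCB (Shafiei et al., 2009) and under specially designed no-regret rules (Kovařík and Lisý, 2020). Our game has no simultaneous moves and has a pure optimal policy. The lower bounds for UCT of Coquelin and Munos (2007) and Orseau and Munos (2024) give very long but finite delays, whereas our failure is permanent.

Some ideas in our proofs have older relatives. Cycles of geometrically growing length appear in Shapley's (1964) example for fictitious play and in the unstable queueing networks of Kumar and Seidman (1990). Keeping an action until its cumulative surplus over a reference level is spent is the satisficing rule of Gilboa and Schmeidler (1996). The identity behind Theorem 2 is a pathwise relative of the positive-definiteness argument for on-policy temporal-difference learning (Tsitsiklis and Van Roy, 1997). We do not use the convergence theorem of Dong, Wang and Ross.

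## 4 Non-Convergence for OPFF Games

Fix $v\in(3/4,1)$ and put $h=(1-v)/(4v)$. Define the *surplus* of a payoff $y$ to be $(y+v)/(2v)$. Then:

- the payoffs $-v$ and $v$ have surplus $0$ and $1$;
- a loss has surplus $-2h$, and a win has surplus $1+2h$;
- surplus $w$ for one player means surplus $1-w$ for the other.

For $w\in(-2h,1+2h)$, to *end with surplus $w$* means to end in a win or a loss, with probabilities giving the mover expected surplus $w$.

For small $\varepsilon>0$, put $\alpha=\varepsilon^3$, $\beta=\varepsilon^5$ and $\tau=\varepsilon^6$. Our game has state space $\mathbb Z_8$ and a uniform initial state. Max owns the even states and Min the odd ones. State $j$ has three actions:

| Action | Continues | Otherwise ends with surplus |
|---|---|---|
| pass | to $j+3$ with probability $1-\tau$ | $1+h$ if Max moves, $-h$ if Min moves |
| try | to $j-1$ with probability $\alpha$ | $-\beta$ |
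| quit | never | $-\tau$ |

**Theorem 1 (Non-convergence at depth two).** *Let $0<\delta<1/2$, let $v=1-\delta/2$, and let $\varepsilon$ be sufficiently small. The game has depth two, each state has a unique optimal action, and the value to Max exceeds $1-\delta$ from every state.*

*There is an $M_0$ such that, for every bonus (1), either update rule, any loop rule and any $M\in[M_0,\infty]$, the following hold together with positive probability.*

*(a) For every state $s$, $\ \liminf_nV_n(s)<-1+\delta$ and $\limsup_nV_n(s)>1-\delta$.*

*(b) For all large $n$, the greedy action $a$ at some Max state $s$ has $Q^*(s,a)<-1+\delta$. In particular, $Q_n\not\to Q^*$.*

*(c) $\limsup_n\frac1n\sum_{i\le n}Z_i\le\frac14+\delta$.*

*All of this remains true under sufficiently small perturbations of the nonzero transition and start probabilities.*

**Proof.** In this section, constants in $O(\cdot)$ are absolute. We allow perturbations of size at most $\varepsilon^7$ that preserve positivity and the strict inequalities in the next paragraph.

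**Optimal play.** Suppose Min always quits and Max always passes. The surplus is then $-\tau$ at Min states, and at Max states it is

$$w^*=(1-\tau)(1+\tau)+\tau(1+h)>1+\tau.$$

For Min, a pass averages $1-w^*$ with $-h$, and a try averages $1-w^*$ with $-\beta$. All three numbers are below $-\tau$. For Max, trying and quitting have surplus $O(\alpha)$. These values therefore solve the optimality equations with unique maximizers. This proves the first assertion.

**Two patterns of play.** Let $A$ be the policy that tries at $0,1$ and passes elsewhere. Let $B$ try at $0,1,2$ and pass elsewhere. Their chains of passes are

$$A:\quad 4\to7\to2\to5\to0,\qquad3\to6\to1;$$

$$B:\quad4\to7\to2,\qquad5\to0,\qquad3\to6\to1.$$

Switching state $2$ turns $A$ into $B$. Switching state $0$ then gives $A$ rotated by one position. We will show that the algorithm can repeat these two switches forever.

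Let $X(s,a)$ be the total surplus of the returns recorded for $(s,a)$, and let $W(s,a)=X(s,a)/N(s,a)$. Thus $W$ is $Q$ on the surplus scale. Write $\Delta X$ and $\Delta N$ for increments in one episode.

**Lemma 1.** *Let $M=\infty$ and $|\lambda|\le\tau$. The following hold for every rotation of the state labels.*

*(i) Under $A$ or $B$, let $\nu_j=8E[\Delta N]$ and $w_j=E[\Delta X]/E[\Delta N]$ for the action used at $j$. Up to factors $1+O(\varepsilon)$, they are:*

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $A$: $\nu_j$ | 5 | 3 | 3 | 1 | 1 | 4 | 2 | 2 |
| $A$: $w_j$ | $-\beta$ | $\alpha$ | $-\beta$ | $\alpha$ | $-\beta$ | 1 | 1 | 1 |
| $B$: $\nu_j$ | 2 | 3 | 3 | 1 | 1 | 1 | 2 | 2 |
| $B$: $w_j$ | $-\beta$ | $\alpha$ | $\alpha$ | $\alpha$ | $\alpha$ | 1 | 1 | 1 |

*Hence, up to such factors, the vectors $8E[\Delta X-\lambda\Delta N]$ are*

$$d^A=(-5\beta,\,3\alpha,\,-3\beta,\,\alpha,\,-\beta,\,4,\,2,\,2),\qquad d^B=(-2\beta,\,3\alpha,\,3\alpha,\,\alpha,\,\alpha,\,1,\,2,\,2).$$

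*(ii) Suppose play follows $A$ except at state $2$, or follows $B$ except at state $0$. At the exceptional state, allow any history-dependent choice between pass and try. Call the pattern's action there old, and the other new. Then*

$$E[\Delta X-\lambda\Delta N]\le-\tfrac\beta2E[\Delta N]\ \text{ for old},\qquad E[\Delta X-\lambda\Delta N]\ge\tfrac\beta2E[\Delta N]\ \text{ for new}.$$

*Proof.* In all these cases at most four passes occur in a row, so the expected remaining length is always $O(1)$. Removing the perturbation and the endings of passes therefore changes every conditional expected surplus by $O(\tau)=O(\varepsilon\beta)$. The resulting game is invariant under rotation, and we compute in it.

Given the history, a try at $j$ has expected surplus

$$-(1-\alpha)\beta+\alpha(1-w),\tag{2}$$

where $w$ is the opponent's expected surplus on arrival at $j-1$. In particular, every try has expected surplus $O(\alpha)$.

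From state $7$, a try is reached after one or three passes, so $w=1+O(\alpha)$ there. By (2), a try at $0$ has expected surplus $-\beta+O(\alpha^2)=-\beta(1+O(\varepsilon))$. If state $j-1$ always tries, then (2) gives $\alpha(1+O(\varepsilon))$ for a try at $j$. Each pass replaces $w$ by $1-w$. This gives the rows $w_j$.

An episode continues beyond its first try with probability $\alpha$. So, up to $O(\alpha)$, $\nu_j$ counts the initial states whose chain contains $j$, under either update rule. This proves (i).

In (ii), the old action is either a try at $0$ or the first of two passes leading to one. Its conditional expected surplus is $-\beta(1+O(\varepsilon))$. The new action is either a try at $2$, worth $\alpha(1+O(\varepsilon))$, or the first of the passes $0\to3\to6\to1$, worth $1+O(\alpha)$. Whether a visit is recorded is known when it occurs, so summing over recorded visits proves (ii). ∎

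A finite time limit changes $E[\Delta X]$, $E[\Delta N]$ and $E[\Delta X-\lambda\Delta N]$ by at most some $\chi(M)$. By the geometric tail, $\chi(M)\to0$ uniformly over policies. We take $M_0$ large enough that (i) remains valid.

**Levels and credits.** Given a pattern, call its action $a$ at $s$ *active*. Call the other member $\bar a$ of {pass, try} *idle*. The *level* and the *credit* of $s$ are

$$\lambda(s)=W(s,\bar a),\qquad x(s)=X(s,a)-\lambda(s)N(s,a)=N(s,a)\bigl(W(s,a)-W(s,\bar a)\bigr).$$

Once counts are large, the bonuses of pass and try are negligible. A state then keeps its active action until its credit is spent. Meanwhile its level stays fixed, and its credit moves at the rate in Lemma 1.

This suggests a deterministic model, with time measured in units of eight episodes. An *ideal round* moves $x\in\mathbb R^8$ with velocity $d^A$ until coordinate $2$ vanishes, which takes time $t_A$. It then moves with velocity $d^B$ until coordinate $0$ vanishes, which takes time $t_B$. Finally it relabels, so that $x'_j$ is the final coordinate $j+1$. In each leg, each velocity coordinate may be multiplied by a constant $1+O(\varepsilon)$.

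Let $\mathcal C$ be the set of $x$ with $x_0>0$ and

$$\frac{x_1}{x_0}\in\left[\tfrac14,1\right],\quad\frac{x_2}{x_0}\in\left[\tfrac14,\tfrac12\right],\quad\frac{x_3}{x_0}\in\left[\tfrac1{10},\tfrac3\varepsilon\right],\quad\frac{x_4}{x_0},\frac{x_5}{x_0},\frac{x_6}{x_0}\in\left[1,\tfrac2\alpha\right],\quad\frac{x_7}{x_0}\in[0,1].$$

**Lemma 2.** *In an ideal round from $x\in\mathcal C$, both $t_A$ and $t_B$ lie in $[x_0/(13\beta),\,x_0/(3\beta)]$. At the end of each leg, the seven other coordinates are at least $x_0/20$. Moreover $x'_0\ge x_0/(2\varepsilon^2)$ and $x'_7=0$. The ratios $x'_j/x'_0$, $1\le j\le6$, lie inside their intervals with a positive margin depending only on $\varepsilon$.*

*Proof.* Write $\simeq$ for equality up to a factor $1+O(\varepsilon)$. Put $r=x_2/x_0$, $t=t_A+t_B$ and $\varphi=t_B/t$. Then

$$t_A\simeq\frac{rx_0}{3\beta},\qquad t_B\simeq\frac{(1-5r/3)x_0}{2\beta},\qquad t\simeq\frac{(1-r)x_0}{2\beta},\qquad\varphi\simeq\frac{1-5r/3}{1-r}\in\left[\tfrac13,\tfrac79\right].$$

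Besides coordinate $2$, only coordinates $0$ and $4$ decrease in the first leg. They remain above $(1/6-O(\varepsilon))x_0$ and $(5/6-O(\varepsilon))x_0$. Only coordinate $0$ decreases in the second leg. Coordinate $7$ in the first leg and coordinate $2$ in the second each gain more than $x_0$.

Since $\alpha t\ge(1/4-O(\varepsilon))x_0/\varepsilon^2$, the new gains dominate the old credits, except possibly for $x_4$. Thus

$$x'\simeq\bigl(3\alpha t,\ 3\alpha\varphi t,\ \alpha t,\ x_4+\alpha\varphi t,\ (4-3\varphi)t,\ 2t,\ 2t,\ 0\bigr).$$

Up to factors $1+O(\varepsilon)$, the six ratios are

$$\varphi,\qquad\tfrac13,\qquad\text{a number in }\left[\tfrac19,\ \tfrac8{3\varepsilon}+\tfrac13\right],\qquad\tfrac{4-3\varphi}{3\alpha},\qquad\tfrac2{3\alpha},\qquad\tfrac2{3\alpha}.$$

All the claims follow for small $\varepsilon$. ∎

**The random process.** Fix $\theta$ with $\max\{3/4,\,1-q+p\}<\theta<1$. Then also $\theta>p/q$. Call the tables after $n_0$ episodes *ready* if, relative to $A$:

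- the credit vector is in $\mathcal C$, and every credit is at least $n_0/320$;
- every pass and try count lies in $[n_0/320,\,n_0]$, and every quit count is at most $n_0^\theta$;
- every level lies in $[-\tau/4,\tau/4]$.

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *For arbitrarily large $n_0$, the tables after $n_0$ episodes are ready with positive probability.*

**Lemma 4.** *There is an $M_0$, depending only on $v$ and $\varepsilon$, with the following property. Let $M\ge M_0$ and let $n_0$ be large enough. From ready tables, with probability at least $1/2$, the remaining episodes split into rounds starting at times $n_0<n_1<\cdots$. With labels rotated by $k$, round $k$ consists of a phase with pattern $A$, a switch at $2$, a phase with pattern $B$, and a switch at $0$. Moreover:*

*(i) All levels stay in $[-\tau/2,\tau/2]$, and every state that is not switching has positive credit.*

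*(ii) All but $o(n)$ of the first $n$ episodes use the current pattern as their policy, and the quit counts are $o(n)$.*

*(iii) The credit vector at time $n_k$ is in $\mathcal C$, with $x(0)\ge\beta n_k/6$. Up to errors $o(n_k)$, the phase lengths and final credits are $8t_A$, $8t_B$ and $x'$ for an ideal round, and the switches take no time.*

**Conclusion of the proof.** By Lemmas 3 and 4, the event in Lemma 4 has positive probability. We work on it, and use the martingale strong law to replace counts and sums by their conditional expectations, with error $o(n)$.

For (a), each state $s$ has label $7$ in infinitely many rounds $k\ge1$. At the start of such a round its credit is $o(n_k)$ and its level is $O(\tau)$. Hence $V_{n_k}(s)=-v+O(\tau)+o(1)$.

By Lemma 2, each round is longer than the preceding one by a factor $\Omega(\varepsilon^{-2})$. By Lemma 1, every state has between $1/9$ and $1$ expected recorded visits per episode under either pattern. So for large $k$, all but an $O(\varepsilon^2)$ fraction of the returns at $s$ up to time $n_{k+1}$ come from round $k$. These have mean surplus $1+O(\varepsilon)$. Thus $V_{n_{k+1}}(s)=v+O(\varepsilon)$, which proves (a).

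For (b), at every time two adjacent states have try active with positive credit. One of them belongs to Max, and its greedy action is not pass. Its other two actions have $Q^*=-v+O(\alpha)$.

For (c), under either pattern the first try is made by one player from five initial states, and by the other from three. So Max's expected payoff is at most $\frac58-\frac38v+O(\varepsilon)\le\frac14+\delta$. ∎

The probability supplied by Lemma 3 is very small. One more move amplifies it without reducing the loss.

**Corollary 1.** *Fix a bonus (1), an update rule and $\delta\in(0,1/4)$. There is a game of depth three with a fixed initial state and value to Max above $1-\delta$ such that, for all sufficiently large $M\le\infty$, with probability at least $1-\delta$,*

$$\limsup_n\frac1n\sum_{i\le n}Z_i\le\frac14+\delta.$$

*Proof.* Take $k$ disjoint copies of the game. Add an initial Min state $o$ whose $i$th action leads to a uniform state of copy $i$. The loop rule, if any, is applied within each copy.

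Every action at $o$ is chosen infinitely often. Indeed, estimates lie in $[-1,1]$ and $f$ is unbounded, so an action with bounded count eventually has a larger index than every action with unbounded count.

The copies, each indexed by its own episodes, are therefore independent runs of Algorithm 1. Each satisfies Theorem 1(c) with probability at least some $p_0>0$, and the bound from Lemmas 3 and 4 is uniform in large $M$. Choose $k$ with $(1-p_0)^k\le\delta$. With probability at least $1-\delta$, some action $i$ has $\liminf_nQ_n(o,i)\ge y$, where $y=-\frac14-\delta$.

Compare any action $j$ with $i$ at the last time up to $n$ that $j$ was chosen. This gives

$$N_n(o,j)Q_n(o,j)\ge yN_n(o,j)-f(n)n^{1-q}-o(n)=yN_n(o,j)-o(n).$$

Summing over $j$ gives $-\sum_{i\le n}Z_i\ge yn-o(n)$. ∎

## 5 Almost Sure Convergence for Games of Depth One

In a game of depth one, suboptimal moves may still form arbitrary cycles and profit from the opponent's errors. With every-visit updates, however, these moves cannot all look profitable at once.

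**Theorem 2 (Convergence at depth one).** *Run Algorithm 1 on a game of depth one, with every-visit updates, any bonus (1), any loop rule and $M=\infty$. Let $L_n$ be the number of moves in the first $n$ episodes, and let $R_n$ be the number of suboptimal ones. Almost surely,*

$$R_n=O\bigl(f(L_n)^{1/q}\bigr)=o(n).$$

*For MC-UCB this is $O(\log n)$. Moreover, $V_n(s)\to V^*(s)$ almost surely at every state with positive start probability.*

*Proof.* Let $g(s,a)=V^*(s)-Q^*(s,a)$, and let $g_{\min}$ be the smallest positive gap. In bounding $R_n$ we may assume $R_n\to\infty$. We estimate

$$S_n=\sum_{s,a}g(s,a)N_n(s,a)\bigl(V^*(s)-Q_n(s,a)\bigr)$$

from both sides.

For an episode $s_0,a_0,\dots,s_{T-1},a_{T-1}$, define

$$U_t=\sigma(s_t)V^*(s_t),\qquad U_T=Z,\qquad e_t=\sigma(s_t)g(s_t,a_t),\qquad\xi_t=U_{t+1}-U_t+e_t.$$

By the optimality equations, the $\xi_t$ are martingale differences. The episode contributes to $S_n$ the amount

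$$\sum_te_t(U_t-Z)=\sum_te_t\sum_{u\ge t}(e_u-\xi_u)=\frac12\Bigl(\sum_te_t\Bigr)^2+\frac12\sum_te_t^2-Y,\tag{3}$$

where $Y=\sum_u\xi_u\sum_{t\le u}e_t$.

Optimal moves end the game, so an episode contains a suboptimal move exactly when its first move is suboptimal. Number these episodes $i=1,2,\dots$. At most $R_n$ of them occur by time $n$. Given the past and the first move, $Y_i$ has mean zero, and both $Y_i$ and the length $T_i$ have bounded second moments. Hence $\sum_{i\le I}Y_i=o(I)$ and $\max_{i\le I}T_i=o(I)$ almost surely. Summing (3) yields

$$S_n\ge\tfrac12g_{\min}^2R_n-o(R_n).\tag{4}$$

Now let $(s,a)$ be a suboptimal pair played infinitely often, and let $a^*$ be optimal at $s$. The first visit to $s$ in each episode uses $\pi(s)$. So $a^*$ is played infinitely often, by the argument in Corollary 1. Since $a^*$ ends the game, its returns are i.i.d., and $Q_n(s,a^*)\to V^*(s)$.

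Consider the last episode up to $n$ containing $(s,a)$, and let $N\le R_n$ be the count of the pair before it. At that time $a$ was either $\pi(s)$ or greedy. In both cases,

$$V^*(s)-Q(s,a)\le f(L_n)N^{-q}+o(1).$$

The episode itself adds $o(R_n)$ returns. Pairs played finitely often contribute $O(1)$ to $S_n$. Therefore

$$S_n\le O\bigl(f(L_n)R_n^{1-q}\bigr)+o(R_n).$$

Together with (4), this gives $R_n^q=O(f(L_n))$. Since $L_n=O(n)$ almost surely, the bounds on $R_n$ follow.

Finally, a state with positive start probability has $\Omega(n)$ recorded returns. All but $o(n)$ come from optimal actions, each of which has i.i.d. returns with mean $V^*(s)$. Hence $V_n(s)\to V^*(s)$. ∎

## 6 Conclusion

The OPFF condition does not make MC-UCB self-play converge, even with uniform starts, bounded returns, unique optimal actions and any choice of exploration constant. Among bounds on the length of optimal play, one move is the only one that guarantees convergence for every-visit updates. A convergence theory for deeper games must use something more, such as restrictions on suboptimal play or a different update rule.

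Two questions remain open. Identity (3) counts every visit, so it does not settle depth one for first-visit updates. We also do not know whether a fixed finite game can fail with probability one in a way that survives perturbation.

## References

- Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Chen, Y. (2026). Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: a certified counterexample. arXiv:2606.15978.
- Condon, A. (1992). The complexity of stochastic games. *Information and Computation*.
- Condon, A. (1993). On algorithms for simple stochastic games. *Advances in Computational Complexity Theory*.
- Coquelin, P.-A. and Munos, R. (2007). Bandit algorithms for tree search. *UAI*.
- Dong, Z., Wang, C. and Ross, K. (2022). On the convergence of Monte Carlo UCB for random-length episodic MDPs. arXiv:2209.02864.
- Gilboa, I. and Schmeidler, D. (1996). Case-based optimization. *Games and Economic Behavior*.
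- Kovařík, V. and Lisý, V. (2020). Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. *Machine Learning*.
- Kumar, P. R. and Seidman, T. (1990). Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control*.
- Littman, M. and Szepesvári, C. (1996). A generalized reinforcement-learning model: convergence and applications. *ICML*.
- Oliviers, O. and Vinnicombe, G. (2026). Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247.
- Orseau, L. and Munos, R. (2024). Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.
- Shafiei, M., Sturtevant, N. and Schaeffer, J. (2009). Comparing UCT versus CFR in simultaneous games. *IJCAI Workshop on General Game Playing*.
- Shapley, L. (1953). Stochastic games. *PNAS*.
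- Shapley, L. (1964). Some topics in two-person games. *Advances in Game Theory*.
- Silver, D. et al. (2018). A general reinforcement learning algorithm that masters chess, shogi, and Go through self-play. *Science*.
- Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- van der Wal, J. (1978). Discounted Markov games: generalized policy iteration method. *Journal of Optimization Theory and Applications*.
- Wang, C., Yuan, S., Shao, K. and Ross, K. (2022). On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *ICLR*.

## Appendix A: Proof of Lemma 3

Every state can start an episode, and every action can win or lose at once. So, with positive probability, we may prescribe any finite sequence of one-move episodes. We choose the state and the outcome, while the algorithm chooses the action. Such an episode affects only one state, so we treat the states one at a time. Let $\ell$ be large.

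**Stage 1.** Play $\ell$ episodes at $s$. Let quit always lose. For $a\in\{\text{pass},\text{try}\}$, use the *balancing rule*: $a$ wins if $X(s,a)\le0$ and loses otherwise.

Then $-2h<X(s,a)\le1+2h$. Also $W(s,a)\ge-h$, because the first outcome is a win. Since $W(s,\text{quit})=-2h$, quit is chosen only when its bonus exceeds a positive constant. Hence

$$N(s,\text{quit})=O\bigl(N(s)^{p/q}\bigr).\tag{5}$$

Let $a$ follow the balancing rule, and let $a'$ be the other of pass and try, with count $N'\ge1$. Suppose $N(s,a)\ge2N'$. Then $W(s,a)-W(s,a')\le(1+4h)/N'$. Since $q\le1$, we also have $b(s,a')-b(s,a)=\Omega(f(N(s))/N')$. So $a$ is not chosen once $N(s)$ exceeds a constant. This shows

$$N(s,a)\le2N(s,a')+O(1).\tag{6}$$

By (5) and (6), both counts are at least $\ell/4$ at the end of the stage.

**Stage 2.** Let $y=(1,\frac12,\frac13,1,2,2,2,\frac12)$, an interior point of $\mathcal C$. Let the action that is active under $A$ always win, until its total surplus first reaches $y_s\ell$. Keep the earlier rules for the other two actions.

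Bound (5) still holds. So does (6) for the idle action $a$, since its proof used only $X(s,a)\le1+2h$ and $X(s,a')\ge-2h$. The active action needs at most $2\ell+O(1)$ further plays. The stage therefore ends, with $N(s)\le10\ell$.

After all eight states are treated, $8\ell\le n_0\le80\ell$. The levels are $O(1/\ell)$, the credits are $y_s\ell+O(1)$, and the quit counts are $O(\ell^{p/q})$. For large $\ell$, the tables are ready. ∎

## Appendix B: Proof of Lemma 4

Here constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $v$, $\varepsilon$ and the bonus, but not on $n_0$, $M$ or the round. Fix $\theta'\in(\theta,1)$.

**Noise.** Write each of $X_t(s,a)-X_{n_0}(s,a)$ and $N_t(s,a)-N_{n_0}(s,a)$ as a martingale plus the sum of its conditional expected increments. Every action ends the game with probability at least $\tau/2$, so the increments have bounded second moments. By Doob's inequality on dyadic ranges, the probability that one of these martingales exceeds $t^\theta$ in absolute value at some $t\ge n_0$ is

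$$O\Bigl(\sum_{i\ge0}(2^in_0)^{1-2\theta}\Bigr)<\tfrac12.$$

We work on the complementary event, and the rest of the proof is deterministic. All counts and absolute credits at time $t$ are at most $K_1t$, where $K_1$ depends only on $v$ and $\varepsilon$. Between times $t\le t'$, counts and sums change by $O(t'-t+(t')^\theta)$.

**Induction hypothesis.** Put

$$K=6/\beta,\qquad K_2=1+KK_1,\qquad c=1/(10KK_2^8).$$

We show that each round starts at a time $n$ satisfying

$$x_n\in\mathcal C,\quad x_n(0)\ge n/K,\quad x_n(7)\ge n^{\theta'},\quad|\lambda_n(s)|\le\tau/3,\quad N_n(s,\text{pass}),\,N_n(s,\text{try})\ge cn.\tag{7}$$

Ready tables satisfy (7). Assume (7), put $m=n^{\theta'}$, and consider times $t\in[n,K_2n]$.

**Quitting is rare.** At all times considered below, each state has an action other than quit with $W\ge-\tau/2$. This is because levels are constant outside switches, and the estimates of a switching state move by only $O(m/n)$. The noise bound gives

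$$X_t(s,\text{quit})\le-\tfrac{3\tau}4N_t(s,\text{quit})+O(t^\theta).$$

Suppose the quit count exceeds a sufficiently large constant times $t^\theta$. Then its estimate is below $-2\tau/3$, and its bonus is $O(t^{p-q\theta})=o(1)$, so quit is not played. It is played at most once per episode. Applying this from time $n_0$ onward gives $N_t(s,\text{quit})=O(t^\theta)$.

Call an episode *exceptional* if $\pi(s)=\text{quit}$ for some $s$. Such an episode starts at $s$ with probability at least $1/9$. By the noise bound for the quit counts, there are $O(t^\theta)$ exceptional episodes between $n_0$ and $t$.

Quit has the smallest count and hence the largest bonus. So if it is greedy, it is also $\pi(s)$. Thus the loop rule never selects quit in a non-exceptional episode.

**The phase with pattern $A$.** A credit of at least $m/2$ gives an estimate gap $\Omega(m/n)$. This exceeds the pass and try bonuses, which are $O(n^{p-q})$. At such a state the idle action is neither $\pi(s)$ nor greedy.

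Let the phase last until the first time $n'$ at which some credit is below $m/2$. Until then, levels are constant and every non-exceptional episode follows $A$. By Lemma 1(i),

$$x_t=x_n+\frac{t-n}8\,\tilde d^A+O(n^\theta),\qquad\tilde d^A_j\simeq d^A_j,$$

with $\simeq$ as in Lemma 2. All credits start at $m$ or above, and $n^\theta=o(m)$. Lemma 2 therefore shows that state $2$ ends the phase, at time $n'=n+8t_A+O(m)$. Its credit is then $O(m)$, and every other credit is $\Omega(n)$.

**The switch at state $2$.** During any further $O(m)$ episodes, the other credits remain $\Omega(n)$. So Lemma 1(ii) applies to each non-exceptional episode. For either action $a$ at state $2$ other than quit,

$$W_t(a)-W_{n'}(a)=\frac{X_t(a)-X_{n'}(a)-W_{n'}(a)\bigl(N_t(a)-N_{n'}(a)\bigr)}{N_t(a)}.$$

Here $|W_{n'}(a)|\le\tau$ and $cn\le N_t(a)\le K_1K_2n$. In each non-exceptional episode, the expected increments of the two counts sum to at least $1/9$. Applying Lemma 1(ii) to each action separately gives

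$$W_t(\text{new})-W_t(\text{old})\ge\frac{t-n'}n\left(\frac\beta{18K_1K_2}-\frac{2\chi(M)}c\right)-O(m/n).$$

Choose $M_0$ so that the bracket is at least $\beta/(36K_1K_2)$ for all $M\ge M_0$. This choice depends only on $v$ and $\varepsilon$.

Within $O(m)$ episodes, the credit of state $2$ relative to $B$ therefore reaches $t^{\theta'}$. End the switch at the first such time $t$. The new credit is $O(m)$, the other credits have changed by $O(m)$, and the level of state $2$ has changed by $O(m/n)$.

**Completing the round.** The same two arguments apply to the phase with pattern $B$ and the switch at $0$. So the round agrees with an ideal round up to errors $O(m)$. By Lemma 2, it ends at a time $n^+$ with

$$(1+1/K)\,n\le n^+\le n+Kx_n(0)\le K_2n.$$

This justifies the restriction to $[n,K_2n]$. It remains to check (7) at time $n^+$, after relabeling.

- The margins in Lemma 2 absorb the errors $O(m)$, so $x_{n^+}\in\mathcal C$. The stopping rule for the switch gives $x_{n^+}(7)\ge(n^+)^{\theta'}$.
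- Since $x_{n^+}(0)\ge2x_n(0)$, we have $n^+\le2Kx_n(0)\le Kx_{n^+}(0)$.
- Starting times grow geometrically. So the total change of any level since time $n_0$ is $\sum_kO(n_k^{\theta'-1})=O(n_0^{\theta'-1})$, which is below $\tau/12$ for large $n_0$.
- In any eight consecutive rounds, each pass and try action is active for a whole phase. A phase in round $j$ has at least $n_j/K$ episodes, so it adds at least $n_j/(10K)$ to that count. Eight rounds multiply time by at most $K_2^8$, so the count is at least $cn^+$. During the first eight rounds, the ready counts suffice.

This completes the induction and proves (i) and (iii). Up to time $t$, switches and exceptional episodes occupy $O(t^{\theta'})$ episodes in total, and the quit counts are $O(t^\theta)$. This proves (ii). ∎
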